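\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Block}{\operatorname{Block}}
\providecommand{\keywords}[1]{\textbf{Keywords:} #1}

\title{A Short Proof of the 60-Addition Bound for Rank-23\\
       $3\times3$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stapleton (2025) showed that two $3\times3$ matrices over any associative ring
can be multiplied with 23 multiplications and 60 additions, with no change of
basis. We prove this by hand, using Winograd's $2\times2$ algorithm twice and
then checking one short identity for each entry. Our scheme is a rearrangement
of one due to Perminov and Sun, and four substitutions bring it to Sun's count
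of 56 additions. We do not improve the record of 55.
\end{abstract}

\keywords{matrix multiplication; additive complexity; Winograd's algorithm;
verification by hand}

\section{Introduction}

A scheme for multiplying small matrices, applied recursively to blocks,
multiplies matrices of every size. Its multiplications determine the exponent
of the running time, and its additions affect the constant in front.

A \emph{rank-$r$ scheme} for $C=AB$ forms $r$ products, each a linear form in
the entries of $A$ times a linear form in the entries of $B$, and combines them
linearly into the entries of $C$. Its \emph{additive cost} is the total number
of additions and subtractions, where a value may be reused once computed. We
call both operations additions. Strassen~\cite{strassen} gave a rank-7 scheme
for $2\times2$ matrices, and Winograd's form of it~\cite{winograd} costs 15
additions. Laderman~\cite{laderman} gave a rank-23 scheme for $3\times3$
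matrices, which M\aa rtensson and Stankovski Wagner~\cite{mw} evaluated with 62
additions. Schwartz and Vaknin~\cite{sv} reached 61 by allowing a change of
basis, and Stapleton~\cite{stapleton} reached 60 without one.

Further computer searches lowered the cost to 59~\cite{mws},
58~\cite{perminov}, 56~\cite{sun} and 55~\cite{ki,sidebottom}. These results
are established by printing a program and checking it mechanically, for example
against the 729 coefficient equations of matrix multiplication or in Lean. One
can expand such a program by hand, but Stapleton's already produces more than
two hundred monomials, which must cancel down to 27. Structural explanations do
exist for the number of multiplications. In particular
Sedoglavic~\cite{sedoglavic}, whose work is close to that of
S\'ykora~\cite{sykora}, builds Laderman's scheme from four overlapping copies of
Winograd's.

We give a proof of this structural kind for Stapleton's bound.

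\begin{theorem}\label{thm:main}
Over any associative ring, commutative or not, there is a rank-23 scheme for
multiplying two $3\times3$ matrices that uses 60 additions and no change of
basis. It therefore uses 83 operations in all.
\end{theorem}

The proof is contained in Sections~\ref{sec:block} and~\ref{sec:scheme}. It
uses no outside result and no computer.

\section{Construction Overview}

In Winograd's algorithm, one of the seven products is simply added to all four
outputs. If that product is supplied with an error $\delta$, every output is
shifted by $\delta$. We call the five products that then finish three of the
outputs a \emph{block}.

We use two blocks, which between them supply the six off-diagonal entries of
$C$ up to simple corrections. Their errors are $+wW$ and $-wW$, for two linear
forms $w$ and $W$. The term $wW$ is needed in two entries of $C$, but we never
spend a multiplication on it. It arrives as part of two other products, the
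blocks carry it to where it is needed, and elsewhere it cancels. Ten products
feed the blocks and provide the corrections, and three more complete the
diagonal, so the rank is $2\cdot5+10+3=23$.

The formulas were obtained from Sun's scheme~\cite{sun}, which is a cyclic
rotation of a decomposition found by Perminov~\cite{perminov}. We located two
Winograd blocks inside it and rearranged the products to make the two blocks
play symmetric roles. The forms $w,W$ and the products $M_1,M_2$ below already
occur there, up to signs and relabelling, in the products that Sun calls p10
and p08. Our contribution is the block description and the proof that it gives.

\section{Winograd Block Overview}\label{sec:block}

The following lemma is Winograd's algorithm with the error term made explicit.

\begin{lemma}\label{lem:block}
Let $u_i,v_i,U_k,V_k$, for $i,k\in\{0,1\}$, and $\delta$ be elements of a ring,
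and put
\[
D_{ik}=u_iU_k+v_iV_k+\delta .
\]
Given the eight elements $u_i,v_i,U_k,V_k$ and the element $e=u_0U_0+\delta$,
one can compute $D_{01},D_{10},D_{11}$ with 5 multiplications and 14 additions.
Each multiplication is a linear form in the $u_i,v_i$ times a linear form in
the $U_k,V_k$.
\end{lemma}

\begin{proof}
With 3 multiplications and 8 additions, compute
\begin{gather*}
s=u_1-u_0,\qquad S=U_1-U_0,\qquad t=s+v_1,\qquad T=V_1-S,\\
f=e+tT,\qquad g=f+(u_0+t)S,\qquad h=s(U_0-T).
\end{gather*}
Since $S+T=V_1$ and $t-s=v_1$, we have
\[
g=u_0U_1+tV_1+\delta,\qquad f+h=u_1U_0+v_1T+\delta,\qquad h=s(U_1-V_1).
\]
So 2 more multiplications and 6 more additions give
\[
D_{01}=g+(v_0-t)V_1,\qquad D_{10}=f+h+v_1(V_0-T),\qquad D_{11}=g+h.\qedhere
\]
\end{proof}

We write $(D_{01},D_{10},D_{11})=\Block(e;\,u_0,u_1;\,v_0,v_1;\,U_0,U_1;\,V_0,V_1)$
for this computation.

\section{A 60-Addition Scheme}\label{sec:scheme}

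Write
\[
A=\begin{bmatrix}x_0&y_0&z_0\\x_1&y_1&z_1\\x_2&y_2&z_2\end{bmatrix},\qquad
B=\begin{bmatrix}X_0&X_1&X_2\\Y_0&Y_1&Y_2\\Z_0&Z_1&Z_2\end{bmatrix},
\]
so that the $(i,k)$ entry of $AB$ is $x_iX_k+y_iY_k+z_iZ_k$.

\medskip\noindent\textbf{Step 1} (8 additions).
\begin{align*}
p&=x_0-y_0, & q&=y_1+y_2, & w&=x_2-q, & r&=x_1+w,\\
P&=X_0+Y_0, & Q&=X_1+X_2, & W&=Q+Y_2, & R&=Y_1+W.
\end{align*}

\noindent\textbf{Step 2} (10 multiplications, 6 additions).
\begin{align*}
M_1&=(y_0+w)W, & M_3&=y_0(P-W), & M_5&=x_0X_1, & M_7&=x_1X_1, & M_9&=x_2(X_2+Y_2),\\
M_2&=w(W-X_0), & M_4&=(p-w)X_0, & M_6&=y_1Y_0, & M_8&=y_1Y_1, & M_{10}&=(x_2-y_2)Y_2.
\end{align*}

\noindent\textbf{Step 3} (4 additions).
\[
e_1=M_3+M_1,\qquad e_2=M_4-M_2,\qquad m=M_5-M_1,\qquad n=M_6+M_2.
\]

\noindent\textbf{Step 4} (10 multiplications, 28 additions).
\begin{align*}
(F_{01},F_{20},F_{21})&=\Block(e_1;\;y_0,q;\;z_0,z_2;\;P,R;\;Z_0,Z_1),\\
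(F_{02},F_{10},F_{12})&=\Block(e_2;\;p,r;\;z_0,z_1;\;X_0,Q;\;Z_0,Z_2).
\end{align*}

\noindent\textbf{Step 5} (3 multiplications, 14 additions).
\[
C=\begin{bmatrix}
e_1+e_2+z_0Z_0 & F_{01}+m & F_{02}-m\\
F_{10}+n & M_7+M_8+z_1Z_1 & F_{12}-M_7+M_{10}\\
F_{20}-n & F_{21}-M_8-M_9 & M_9-M_{10}+z_2Z_2
\end{bmatrix}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The scheme uses $10+10+3=23$ multiplications, each a linear form in $A$ times a
linear form in $B$, and $8+6+4+28+14=60$ additions. It remains to show that
$C=AB$. Step~3 gives
\begin{align*}
e_1&=y_0P+wW, & m&=x_0X_1-y_0W-wW,\\
e_2&=pX_0-wW, & n&=y_1Y_0-wX_0+wW.
\end{align*}
Thus Lemma~\ref{lem:block} applies to the first block with $\delta=wW$ and to
the second with $\delta=-wW$. By the lemma, each $F_{ik}$ contains the term
$z_iZ_k$, and Step~5 supplies this term on the diagonal. The rest of each entry
of $C$ is as follows.
\[
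\begin{array}{c@{\qquad}l@{\;}l}
(i,k) & C_{ik}-z_iZ_k\\[3pt]
(0,0) & y_0P+pX_0          &= (p+y_0)X_0+y_0Y_0\\
(1,1) & M_7+M_8            &= x_1X_1+y_1Y_1\\
(2,2) & M_9-M_{10}         &= x_2X_2+y_2Y_2\\[3pt]
(0,1) & y_0R+wW+m          &= x_0X_1+y_0(R-W)\\
(2,0) & qP+wW-n            &= (q+w)X_0+(q-y_1)Y_0\\
(2,1) & qR+wW-M_8-M_9      &= x_2(W-X_2-Y_2)+(q-y_1)Y_1\\[3pt]
(0,2) & pQ-wW-m            &= x_0(Q-X_1)+y_0(W-Q)\\
(1,0) & rX_0-wW+n          &= (r-w)X_0+y_1Y_0\\
(1,2) & rQ-wW-M_7+M_{10}   &= x_1(Q-X_1)+(x_2-y_2-w)Y_2
\end{array}
\]
In line $(2,1)$ we used $qR+wW=qY_1+x_2W$, and in line $(1,2)$ we used
$rQ-wW=x_1Q-wY_2$. By Step~1, every right-hand side equals $x_iX_k+y_iY_k$. No
two factors were ever interchanged, so the argument holds in every associative
ring.
\end{proof}

\section{Discussion}

Two further properties can be read off from the construction.

\begin{itemize}
\item \textbf{The same products need only 56 additions.}
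The four forms $q,r,Q,R$ need not be computed. First, we can reuse factors of
$M_{10}$ and $M_9$ to obtain
\[
w=(x_2-y_2)-y_1,\qquad W=X_1+(X_2+Y_2).
\]
Second, a block uses $u_1$ and $U_1$ only to form $s$ and $S$. In our two
blocks these differences are
\begin{align*}
q-y_0&=x_2-(y_0+w), & R-P&=Y_1-(P-W),\\
r-p&=x_1-(p-w), & Q-X_0&=(W-X_0)-Y_2,
\end{align*}
and the expressions in parentheses are factors of $M_1,\dots,M_4$. Each of
these six quantities still costs one addition, so four additions are saved.
This recovers Sun's bound~\cite{sun}.

\item \textbf{The coefficients are ternary, as in Stapleton's scheme.}
In each block the eight arguments $u_i,v_i,U_k,V_k$ are signed sums over
disjoint sets of matrix entries, and each factor is a signed sum of distinct
arguments. The factors outside the blocks are also signed sums of distinct
entries. A product enters an output twice only in $C_{01}$ and $C_{10}$, where
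$M_1$ and $M_2$ respectively cancel. Hence all coefficients of the expanded
scheme lie in $\{-1,0,1\}$.
\end{itemize}

\section{Conclusion}

Two Winograd blocks with opposite errors give a proof of the 60-addition bound
that can be checked line by line, and a small change gives 56. The record of 55
additions~\cite{ki,sidebottom} uses a different decomposition. It would be
interesting to have an equally short proof for it.

\appendix
\section{Python Verification Script}

For readers who want a machine check, the script below transcribes
Sections~\ref{sec:block} and~\ref{sec:scheme}. By bilinearity it suffices to
test the 81 pairs of matrix units. The script has not been run, and the proof
does not depend on it.

\begin{lstlisting}
import numpy as np

def block(e, u0, u1, v0, v1, U0, U1, V0, V1):
    s = u1 - u0; S = U1 - U0; t = s + v1; T = V1 - S
    f = e + t*T; g = f + (u0 + t)*S; h = s*(U0 - T)
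    return g + (v0 - t)*V1, f + h + v1*(V0 - T), g + h

def multiply(A, B):
    (x0, y0, z0), (x1, y1, z1), (x2, y2, z2) = A
    (X0, X1, X2), (Y0, Y1, Y2), (Z0, Z1, Z2) = B
    p = x0 - y0; q = y1 + y2; w = x2 - q; r = x1 + w
    P = X0 + Y0; Q = X1 + X2; W = Q + Y2; R = Y1 + W
    M1 = (y0 + w)*W; M2 = w*(W - X0)
    M3 = y0*(P - W); M4 = (p - w)*X0
    M5 = x0*X1; M6 = y1*Y0; M7 = x1*X1; M8 = y1*Y1
    M9 = x2*(X2 + Y2); M10 = (x2 - y2)*Y2
    e1 = M3 + M1; e2 = M4 - M2; m = M5 - M1; n = M6 + M2
    F01, F20, F21 = block(e1, y0, q, z0, z2, P, R, Z0, Z1)
    F02, F10, F12 = block(e2, p, r, z0, z1, X0, Q, Z0, Z2)
    return [[e1 + e2 + z0*Z0, F01 + m, F02 - m],
            [F10 + n, M7 + M8 + z1*Z1, F12 - M7 + M10],
            [F20 - n, F21 - M8 - M9, M9 - M10 + z2*Z2]]

units = np.eye(9, dtype=int).reshape(9, 3, 3)
assert all(np.array_equal(multiply(A, B), A @ B)
           for A in units for B in units)
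\end{lstlisting}

\end{document}
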